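# Optimal Recovery of Sparse Spectral Precision Graphs under Unknown Componentwise Filters

Claude

*Autonomous unpublished manuscript*

## Abstract

The partial coherence graph of a stationary time series at a given frequency is unchanged when each component passes through its own linear filter. Existing guarantees for sparse spectral precision matrices do not reflect this invariance, and we determine how much of it survives in finite samples. A $p$-dimensional Gaussian series with bounded spectrum and first order summability constant $L$ is observed for $n$ steps through unknown componentwise filters. Their gains are bounded above and below up to arbitrary scales, and their transfer functions are $\alpha$-Hölder at frequency scale $1/T$, where $T\ge L$ plays the role of a filter length. For bounded degree and $n\gtrsim T\log(np)$, we prove that the smallest edge strength permitting exact recovery is of order
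$$\Big(\frac{L\log p}{n}\Big)^{1/3}+\Big(\frac{LT\log p}{n^2}\Big)^{1/5}+\Big(\frac Tn\Big)^{2\alpha}.$$
In this setting and for $\alpha\ge1$, the filters cost nothing precisely when $T\lesssim(nL^2\log^2p)^{1/3}$. The upper bound uses an exhaustive neighborhood search. It extends to degree $d$ with $dT$ replacing $T$ in the last term and in the sample size condition. We also show that for $\alpha\ge1$, at an interior frequency and with any deterministic bandwidth $o(n)$, no function of the averaged periodogram succeeds below the order $(T\log p/n)^{2/5}$. This class includes the complex graphical lasso and its adaptive version, which are therefore polynomially suboptimal for long filters.

## 1 Introduction

The zeros of a spectral precision matrix describe conditional dependence among the components of a time series at one frequency [Dahlhaus, 2000]. In applications, each component is often recorded through its own unknown filter. In fMRI, for example, the hemodynamic response differs across brain regions in size, delay and shape. Such filters leave the graph unchanged, which is a standard argument for studying connectivity in the frequency domain [Sun et al., 2004]. In this work we ask what the filters cost in finite samples.

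Formally, let $X_t=\int_{-\pi}^{\pi}e^{\mathrm it\omega}\,dZ(\omega)$ be a centered, stationary, $\mathbb R^p$-valued series. Write $\Gamma(h)=\mathbb E[X_tX_{t-h}^\top]$, $f(\omega)=(2\pi)^{-1}\sum_h\Gamma(h)e^{-\mathrm ih\omega}$ and $\Theta=f^{-1}$. At a frequency $\omega_0\in[0,\pi]$, the *partial coherences* and the *edge set* are
$$\rho_{ab}:=\frac{|\Theta_{ab}(\omega_0)|}{\sqrt{\Theta_{aa}(\omega_0)\Theta_{bb}(\omega_0)}},\qquad E:=\{\{a,b\}:a\ne b,\ \rho_{ab}\neq0\}.$$
We observe $Y_1,\dots,Y_n$, where
$$Y_t^{(a)}=s_a\int_{-\pi}^{\pi}e^{\mathrm it\omega}g_a(\omega)\,dZ^{(a)}(\omega),\qquad a\in[p].\tag{1.1}$$
The scales $s_a>0$ and the nonvanishing transfer functions $g_a$ are unknown. The spectral density of $Y$ is obtained from $f$ by a diagonal congruence, so $X$ and $Y$ have the same partial coherences. The goal is to recover $E$.

### 1.1 Related works and knowledge gaps

Deb et al. [2024] estimate $\Theta(\omega_0)$ by applying a complex graphical lasso (CGLASSO) to the average of $2m+1$ periodograms. Under an incoherence condition and with bounded model parameters, their Theorem 4.1 recovers the edges stronger than a multiple of $\sqrt{\log p/m}+m\mathcal L/n$, where $\mathcal L=4\sum_{h\ge0}h\|\Gamma(h)\|$. The best bandwidth gives the threshold
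$$(\mathcal L\log p/n)^{1/3}.\tag{1.2}$$
Their adaptive estimator (CAGLASSO) addresses heterogeneity among components by weighting the penalty with partial variances. These weights adjust for the constants $s_a$ in (1.1).

However, $\mathcal L$ must be computed from the observed series, and it is not invariant under filtering. Delaying one member of a correlated pair by $T$ steps changes no partial coherence, yet makes $\mathcal L$ of order $T$. The guarantees of Fiecas et al. [2019], Wang et al. [2026] and Deb et al. [2026] also depend on the memory of the observed series.

The bias that delays cause in coherence estimates is classical [Hannan and Thomson, 1971; Carter, 1980], and Krampe and Paparoditis [2022] use prewhitening to reduce smoothing bias in high dimension. We know of no result that identifies the unavoidable cost of the filters for recovering $E$.

### 1.2 Our contributions

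We separate the memory $L$ of the latent series from the length $T$ and smoothness $\alpha$ of the filters (Assumptions 3.1 and 3.2). For maximum degree $d$, define
$$\Delta_1:=\Big(\frac{L\log p}{n}\Big)^{1/3},\qquad\Delta_2:=\Big(\frac{LT\log p}{n^2}\Big)^{1/5},\qquad\Delta(d):=\Delta_1+\Delta_2+\Big(\frac{dT}{n}\Big)^{2\alpha}.\tag{1.3}$$

Our first result is a lower bound. No estimator recovers $E$ when the edges may be as weak as a small multiple of $\min\{1,\Delta(1)\}$ (Theorem 3.1). The term $\Delta_1$ needs no filters, and shows that (1.2) is optimal when only $\mathcal L$ is known. The main new term is $\Delta_2$, which comes from all-pass filters with random phases.

Second, if $n\gtrsim dT\log(np)$, a neighborhood search recovers $E$ once all edges exceed a multiple of $\Delta(d)$ (Theorem 3.2). It needs no incoherence condition and does not estimate the filters. The two bounds match for bounded $d$, and for growing $d$ when $dT\le n^{1-1/(6\alpha)}$.

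Third, we show that the loss in (1.2) is not only a matter of proof technique. At an interior frequency and for $\alpha\ge1$, every function of one averaged periodogram with deterministic bandwidth $m=o(n)$ fails below the order $(T\log p/n)^{2/5}$ (Theorem 3.3). No choice of penalty weights computed from that matrix can help.

Table 1 compares the three thresholds. The averaged periodogram is polynomially suboptimal for every $t\in(1/6,1)$.

**Table 1.** Exponent $e$ of the threshold $n^{-e}$, up to logarithms. Here $\alpha=L=1$, $T=n^t$ with $0\le t<1$, $d$ is bounded, $p$ is at most polynomial in $n$, and $\omega_0\in(0,\pi)$.

| | Exponent | $t=1/3$ | $t=2/3$ |
|---|---|---|---|
| Guarantee (1.2) with $\mathcal L\asymp T$ | $(1-t)/3$ | $2/9$ | $1/9$ |
| Averaged periodogram, at best | $\min\{1/3,\ 2(1-t)/5\}$ | $4/15$ | $2/15$ |
| Minimax | $\min\{1/3,\ (2-t)/5,\ 2(1-t)\}$ | $1/3$ | $4/15$ |

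Several ingredients have precedents. Random-sign priors and quadratic statistics come from nonparametric testing [Ingster and Suslina, 2003; Gayraud and Ingster, 2012]. Squared partial dependence is aggregated over frequencies by Eichler [2008] and over networks by Ren et al. [2019]. The second order bias of products of residuals is exploited by Shah and Peters [2020], and our counting of candidate neighborhoods follows Wainwright [2009]. The first and last terms of (1.3) have analogues in time-varying graphical models [Lu et al., 2015] and in variance estimation with a rough mean [Wang et al., 2008], respectively.

### 1.3 Organization of the paper

Section 2 describes the estimator. Section 3 states the assumptions and results, and Section 4 discusses what remains open. Complete proofs are in Appendices A to C.

### 1.4 Notation

We write $[p]=\{1,\dots,p\}$, $A^\dagger$ for the conjugate transpose, $\|\cdot\|$ for the Euclidean or spectral norm, and $\|\cdot\|_F$ for the Frobenius norm. For index sets $U,V,S$, let $f_{UV|S}:=f_{UV}-f_{US}f_{SS}^{-1}f_{SV}$. The neighborhood of $a$ in $E$ is $N_a$. Distances between frequencies are taken modulo $2\pi$, and integrals are over one period.

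Throughout, $p\ge3$, $d\ge2$, $1\le L\le T\le n$ and $\kappa\in(0,1]$. The parameters $M\ge2$ and $\alpha>0$ are fixed, and we set
$$q:=\lceil\alpha\rceil-1,\qquad K:=2\lceil\alpha\rceil,\qquad\alpha':=\min\{\alpha,1\}.$$
Constants $c,C$, including those implicit in $\lesssim$ and $\asymp$, depend only on $M$ and $\alpha$. In the proof of Theorem 3.3 they may also depend on $\omega_0$.

## 2 Background and methods

### 2.1 Averaged periodogram

Let $d_k=(2\pi n)^{-1/2}\sum_{t=1}^nY_te^{-2\pi\mathrm ikt/n}$, and let $\omega_*=2\pi k_*/n$ be a Fourier frequency nearest to $\omega_0$. The averaged periodogram is
$$\hat f:=\frac1{2m+1}\sum_{|k-k_*|\le m}d_kd_k^\dagger.\tag{2.1}$$
CGLASSO, CAGLASSO and the nodewise regressions of Deb et al. [2024] are functions of $\hat f$, provided their penalties are fixed or computed from $\hat f$.

A filter that varies inside the window affects (2.1) in two ways. It acts as measurement noise on its component, which creates false edges between that component's neighbors. Its phase can also rotate, which cancels true edges. We handle the two effects on different frequency scales.

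### 2.2 Cells and bands

Write $\Delta=\Delta(d)$, and let $\eta\in(0,1)$ be a small constant, fixed in Appendix A. Set $r:=2(2q+1)d$. Let $w$ be the largest multiple of $r$ not exceeding $\min\{n\Delta/L,\ \eta n/T\}$, and put
$$B:=\lfloor n\Delta/(Lw)\rfloor,\qquad m:=Bw.$$
We use the frequencies $\nu_k:=\omega_0\pm2\pi(2K+1)k/n$ for $1\le k\le3m$, with the sign pointing towards $\pi/2$.

Split these indices into $B$ consecutive *bands* of size $3w$. In band $\ell$, let $H_\ell$ be the first $w$ indices and $H'_\ell$ the last $w$. We call these sets *blocks*. Each block is split into consecutive *cells* of size $r$.

After relabelling time and replacing $n$ by $n-2q$, we may assume that $Y_{1-q},\dots,Y_{n+q}$ are observed. Take the taper $u_t\propto\sin^{2K}(\pi t/n)$ with $\sum_{t=1}^nu_t^2=1$, and define
$$z_{k,l}:=\frac1{\sqrt{2\pi}}\sum_{t=1}^nu_te^{-\mathrm it\nu_k}Y_{t+l},\qquad|l|\le q.$$

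### 2.3 Neighborhood selection

Fix a set $S$ with $|S|\le d$. For a cell $I$, form the matrix with entries $z^{(v)}_{k,l}$, whose rows are indexed by $(v,l)$ with $v\in S$, $|l|\le q$, and whose columns are indexed by $k\in I$. Let $P_I$ be the orthogonal projection onto its kernel. The matrix has at most $r/2$ rows, so $P_I$ has rank at least $r/2$.

For a block $H$, let $P_H$ be block diagonal with the $P_I$, $I\subset H$, on its diagonal. Let $z^{(a)}_H$ be the row vector $(z^{(a)}_{k,0})_{k\in H}$. For distinct $a,b\notin S$, define
$$A_H^{(b)}:=\frac1w\,z_H^{(b)}P_H\big(z_H^{(a)}\big)^\dagger,\qquad Q(a,b\mid S):=\frac1B\sum_{\ell=1}^B\operatorname{Re}\Big(A^{(b)}_{H_\ell}\overline{A^{(b)}_{H'_\ell}}\Big).\tag{2.2}$$
Thus we regress within cells, where the filters are close to polynomials. We average within blocks, where their phases are nearly constant. The product in (2.2) then removes the phase before we average over bands.

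**Algorithm 1** (input: the data and a constant $\lambda>0$).

1. Compute $\hat\sigma_a^2=(2\pi n)^{-1}\sum_{t=1}^n(Y_t^{(a)})^2$ for $a\in[p]$.
2. Call $S\subset[p]\setminus\{a\}$ *admissible for $a$* if $|S|\le d$ and $Q(a,b\mid S)\le\lambda\Delta^2\hat\sigma_a^2\hat\sigma_b^2$ for all $b\notin S\cup\{a\}$.
3. Let $\hat N_a$ be an admissible set of smallest size, or $\emptyset$ if there is none.
4. Return $\hat E=\{\{a,b\}:b\in\hat N_a\}$.

The output does not depend on the scales $s_a$. The algorithm evaluates at most $p^{d+2}$ statistics, so it runs in polynomial time for fixed $d$.

## 3 Theoretical properties

**Assumption 3.1 (Latent series).** *$X$ is Gaussian, $M^{-1}I\preceq f(\omega)\preceq MI$ for all $\omega$, and $4\sum_{h\ge0}h\|\Gamma(h)\|\le L$.*

These are the stability and summability conditions of Deb et al. [2024]. They imply $\|f(\omega)-f(\omega')\|\le L|\omega-\omega'|$.

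**Assumption 3.2 (Filters).** *Each $g=g_a$ is $2\pi$-periodic, with $g(-\omega)=\overline{g(\omega)}$ and $|g|\ge1/M$. Moreover,*
$$|g^{(l)}|\le MT^l\quad(0\le l\le q),\qquad|g^{(q)}(\omega)-g^{(q)}(\omega')|\le MT^\alpha|\omega-\omega'|^{\alpha-q}.$$

A sufficient condition for the displayed bounds is
$$|g^{(l)}|\le(M/2)\,T^l\qquad(0\le l\le q+1).\tag{3.1}$$
By Bernstein's inequality, every real filter supported on lags $|t|\le T$ with gain in $[1/M,M/2]$ therefore qualifies for all $\alpha$. This includes pure delays.

**Assumption 3.3 (Graph).** *$|N_a|\le d$ for all $a$, and $\rho_{ab}\ge\kappa$ for all $\{a,b\}\in E$.*

Let $\mathcal P(\kappa)$ be the set of models (1.1) satisfying these three assumptions. The *recovery threshold* is
$$\kappa^*:=\inf\Big\{\kappa\in(0,1]:\ \inf_{\hat E}\sup_{\mathcal P(\kappa)}\mathbb P(\hat E\ne E)\le\tfrac14\Big\}.$$
The set is nonempty because $\mathcal P(1)$ contains only empty graphs.

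### 3.1 Lower bound

**Theorem 3.1 (Lower bound for all estimators).** *There is $c>0$ such that, if $\kappa\le c\min\{1,\Delta(1)\}$, every estimator satisfies $\sup_{\mathcal P(\kappa)}\mathbb P(\hat E\neq E)\ge1/3$.*

**Remark 3.1.** The models used for the term $\Delta_1$ have no filters and at most one edge. Their spectral densities are block diagonal with eigenvalues in $[1/2,3/2]$, so they satisfy the incoherence condition of Deb et al. [2024] and have bounded model parameters. Hence the threshold (1.2) cannot be improved over their class as a whole.

**Proof sketch.** An edge of strength $\kappa$ at $\omega_0$ may vanish outside a window containing about $m=n\kappa/L$ Fourier frequencies. An all-pass filter can change the sign of the cross-spectrum independently on stretches of about $w=n/T$ frequencies. Averaging over the signs reduces the available information from $m\kappa^2$ to $mw\kappa^4$. Comparing these with $\log p$ gives $\Delta_1$ and $\Delta_2$. The last term comes from an echo at lag $n$, which cannot be distinguished from measurement noise. The proof is in Appendix B.1.

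### 3.2 Consistency of Algorithm 1

**Theorem 3.2 (Exact recovery).** *There are constants $\eta,\lambda,C_0>0$ with the following property. If*
$$n\ge C_0\,dT\log(np),\qquad\kappa\ge C_0\Delta(d),\qquad d\kappa^2\le M^4,$$
*then Algorithm 1 satisfies $\sup_{\mathcal P(\kappa)}\mathbb P(\hat E\ne E)\le p^{-2}$.*

The last condition is no restriction. Since $\sum_b\rho_{ab}^2\le M^2\|\Theta_{\cdot a}(\omega_0)\|^2\le M^4$, we may replace $d$ by $\min\{d,\lfloor M^4/\kappa^2\rfloor\}$ without changing the class. The two theorems therefore give the following result.

**Corollary 3.1 (Minimax threshold).** *If $n\ge C_0dT\log(np)$, then $c\Delta(1)\le\kappa^*\le C_0\Delta(d)$. In particular:*

*(a) For bounded $d$, $\kappa^*\asymp\Delta_1+\Delta_2+(T/n)^{2\alpha}$.*

*(b) For any $d$ with $dT\le n^{1-1/(6\alpha)}$, $\kappa^*\asymp\Delta_1+\Delta_2$.*

Part (b) holds because $(dT/n)^{2\alpha}\le n^{-1/3}\le\Delta_1$ in that range.

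**Remark 3.2 (Critical filter length).** We have $\Delta_2\le\Delta_1$ exactly when $T\le T^*:=(nL^2\log^2p)^{1/3}$. Also $(T^*/n)^{2\alpha}=\Delta_1^{4\alpha}$. So in case (a) with $\alpha\ge1/4$, and in case (b), the threshold has the same order as for unfiltered data if and only if $T\lesssim T^*$.

The main step towards Theorem 3.2 is the following bound.

**Proposition 3.1 (Deviation of the statistic).** *Assume the conditions of Theorem 3.2, with all $s_a=1$. Fix $a$ and disjoint sets $S,J\subset[p]\setminus\{a\}$ with $|S|\le d$ and $1\le j:=|J|\le d$. Let $\theta:=f_{Ja|S}(\omega_0)$. With probability at least $1-3p^{-10j}$,*
$$\frac{\|\theta\|^2}{16M^4}-C_1j\Delta^2\ \le\ \sum_{b\in J}Q(a,b\mid S)\ \le\ C_1\big(\|\theta\|^2+j\Delta^2\big).$$
*The constant $C_1$ does not depend on $C_0$.*

**Proof sketch.** We condition on the entire series $Y^S$. The errors of the cell regressions are then fixed, and they enter the mean of $A_H$ only through a product, which is of order $\Delta$. What remains is a polynomial in Gaussian residuals, which we control through its gradient. A candidate set that misses $j$ neighbors has signal of order $j\kappa^2$, and there are at most $p^{2j}$ such sets no larger than $N_a$. This is why $d$ does not appear in $\Delta_1$ or $\Delta_2$. The proofs are in Appendices A and B.2.

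### 3.3 Limits of the averaged periodogram

**Theorem 3.3 (Lower bound for functions of $\hat f$).** *Fix $\omega_0\in(0,\pi)$. Let $p,d,L,T,\kappa$ and the bandwidth $m$ in (2.1) be deterministic sequences with $m=o(n)$, $T\log p=o(n)$ and*
$$\kappa=o\Big((T\log p/n)^{2\alpha'/(4\alpha'+1)}\Big).$$
*If $\hat E$ depends on the data only through $\hat f$, then $\liminf_{n\to\infty}\sup_{\mathcal P(\kappa)}\mathbb P(\hat E\ne E)\ge1/3$.*

For $\alpha\ge1$ the exponent is $2/5$. The proof uses only white noise and a filter with three taps.

**Proof sketch.** If the window is short, it contains too few frequencies to find an edge. If it is long, a filter on the middle node of a three-node chain shifts $\mathbb E\hat f$ to the spectral density of a triangle. The fluctuations of $\hat f$ are asymptotically the same under the filtered chain and the unfiltered triangle. The proof is in Appendix B.3.

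## 4 Discussion

We have determined, in the ranges of Corollary 3.1, how strong the edges of a frequency-specific graph must be to survive unknown componentwise filtering. The threshold (1.2) is optimal when the memory belongs to the latent series. It is far from optimal when the memory comes from long filters, and closing that gap requires more than an averaged periodogram.

Several questions remain open. We do not know the exact dependence on $d$ when $(dT/n)^{2\alpha}$ dominates, or whether a polynomial time method attains the threshold for growing $d$. Algorithm 1 uses the class parameters, and we have not studied its tuning or its numerical performance. The lower bound $\Delta_2$ uses smooth two-sided filters, so smaller families such as pure delays may be easier. Finally, Theorem 3.3 does not cover prewhitening or procedures that combine several bandwidths.

## A Proof of Proposition 3.1: Deviation of the statistic

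Until $\eta$ is fixed in Step 4, constants depend on it only when marked $C_\eta$. The constant $C_0$ is chosen last.

**Step 1: Tuning parameters.** The hypotheses give
$$\frac{n\Delta}L\ge\frac{\log p}{\Delta^2}\ge\frac{C_0^2}{M^4}\,d\log p,\qquad\frac{\eta n}T\ge\eta C_0d\log(np).$$
For large $C_0$, both quantities exceed $r$ and $20d\log p$. Hence $w$ is more than half their minimum, and $m\ge n\Delta/(2L)$. If the first quantity is the smaller, then $B=1$ and $w=m$. Otherwise $w\ge\eta n/(2T)\ge\log n$.

Since $\Delta\le1/C_0$, all $\nu_k$ lie in $[0,\pi]$, within $\pi/2$ of $\omega_0$. In both cases,
$$w\ge10d\log p,\qquad B\le e^w,\qquad Lm/n\le\Delta,\qquad Tw/n\le\eta,\tag{A.1}$$
$$\frac{\log p}m\le2\Delta^2,\qquad\frac{\log p}{mw}\le C_\eta\Delta^4,\qquad w^{-2K}\le C_\eta\Delta^2.\tag{A.2}$$
When $w=m$, the last two bounds follow from the first. Otherwise they follow from $\log p/(mw)\le4\Delta_2^5/(\eta\Delta)$ and $(T/n)^{2K}\le(T/n)^{4\alpha}\le\Delta^2$.

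**Step 2: Decomposition.** Let $V=J\cup\{a\}$, $G=\operatorname{diag}(g_1,\dots,g_p)$ and $dZ_Y=G\,dZ$. The spectral density of $Y$ lies between $M^{-3}I$ and $M^3I$. Define
$$\beta:=G_Vf_{VS}f_{SS}^{-1}G_S^{-1},\qquad e_t:=\int e^{\mathrm it\omega}\,dZ_e,\qquad dZ_e:=dZ_Y^V-\beta\,dZ_Y^S.$$
The real Gaussian series $e$ is uncorrelated with $Y^S$ at all lags, so it is independent of $Y^S$. Its spectral density is $G_Vf_{VV|S}G_V^\dagger\preceq M^3I$. If $S=\emptyset$, the terms involving $\beta$ are absent.

For each cell $I$, fix one of its frequencies $\nu_I$. We claim that there is a matrix trigonometric polynomial $\beta_I$ of degree at most $q$ such that
$$\|\beta(\omega)-\beta_I(\omega)\|\le C\big\{L|\omega-\nu_I|+(T|\omega-\nu_I|)^\alpha\big\}.\tag{A.3}$$
The factor $f_{VS}f_{SS}^{-1}$ is bounded and $CL$-Lipschitz in spectral norm, so freezing it at $\nu_I$ costs $CL|\omega-\nu_I|$. The matrices $G_V$ and $G_S^{-1}$ are diagonal. By Leibniz's rule, the frozen product satisfies the derivative and Hölder bounds of Assumption 3.2 in spectral norm, with $C$ in place of $M$. Its Taylor polynomial of degree $q$ in $x=\omega-\nu_I\in[-\pi,\pi]$ therefore has error at most $C(T|x|)^\alpha$.

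Finally, replace each $x^l$, $1\le l\le q$, by the degree $q$ Taylor polynomial of $(\arcsin y)^l$ evaluated at $y=\sin x$. This costs $CT^l|x|^{q+1}\le C(T|x|)^\alpha$, and proves (A.3).

With $\phi_k$ as in Lemma C.1, we have $z_{k,l}=\int\phi_ke^{\mathrm il\omega}dZ_Y$. For $k\in I$,
$$z^V_{k,0}=\int\phi_k\,dZ_e+\int\phi_k(\beta-\beta_I)\,dZ_Y^S+\int\phi_k\beta_I\,dZ_Y^S.$$
For a block $H$, collect the first two terms as the columns of $V\times H$ matrices $\Xi_H$ and $R_H$. The third term is a linear combination of the $z^S_{k,l}$ with coefficients constant on each cell, so right multiplication by $P_H$ annihilates it. Writing $U_H=\Xi_H+R_H$ and $A_H=(A_H^{(b)})_{b\in J}$, we obtain
$$A_H=w^{-1}U_H^JP_H(U_H^a)^\dagger.\tag{A.4}$$
The matrices $P_H$ and $R_H$ are functions of $Y^S$, while the $\Xi_H$ are jointly independent of $Y^S$.

**Step 3: The remainder.** Put $\delta:=(dT/n)^\alpha+dL/n$. Since $d\le m$, (A.1) gives $\delta^2\le C\Delta\le C$. Put $W_I(\omega):=1+n|\omega-\nu_I|/r$. By (A.3), $\|\beta-\beta_I\|\le C\delta W_I^{q+1}$. The spacing of the cells gives $\sum_IW_I^{-2}\le C$.

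For unit vectors $x\in\mathbb C^H$ and $y\in\mathbb C^V$, let $x_I$ be the restriction of $x$ to $I$. By Cauchy–Schwarz and Lemma C.1(b),
$$\mathbb E|y^\dagger R_Hx|^2\le C\delta^2\int\Big(\sum_I|\phi_{x_I}|W_I^{q+1}\Big)^2\le C\delta^2\sum_I\int|\phi_{x_I}|^2W_I^{2q+4}\le C\delta^2.$$
Lemma C.2(a) and a union bound over the $2B\le2e^w$ blocks show that, with probability at least $1-2e^{-w}\ge1-2p^{-10j}$,
$$\max_H\|R_H\|^2\le C\Delta w.\tag{A.5}$$
From now on we condition on a realization of $Y^S$ satisfying (A.5).

**Step 4: Conditional means.** Let $x_i$ be an orthonormal basis of the range of $P_H$, and let $\psi:=G_Jf_{Ja|S}\,\overline{g_a}$. The cross terms in (A.4) have mean zero, so
$$\mu_H:=\mathbb EA_H=\frac1w\sum_i\int|\phi_{x_i}|^2\psi+\frac1wR_H^JP_H(R_H^a)^\dagger.$$
By (A.5), the last term has norm at most $C\Delta$.

Fix a frequency $\nu$ in the band $\ell$ containing $H$, and put $\theta_\ell:=G_J(\nu)\,\theta\,\overline{g_a(\nu)}$. Then $M^{-2}\|\theta\|\le\|\theta_\ell\|\le M^2\|\theta\|$. Since $f_{Ja|S}$ is $CL$-Lipschitz,
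$$\|\psi(\omega)-\theta_\ell\|\le CL|\omega-\omega_0|+C\|\theta\|(T|\omega-\nu|)^{\alpha'}.$$
Each $|\phi_{x_i}|^2$ is a probability density. By Lemma C.1(b) applied to the band, its mean distance from $\nu$ is at most $Cw/n$. Jensen's inequality and (A.1) give
$$\|\mu_H-\pi_H\theta_\ell\|\le C\big(\Delta+\eta^{\alpha'}\|\theta\|\big),\qquad\pi_H:=\frac{\operatorname{rank}P_H}w\in[\tfrac12,1].$$
We now fix $\eta$ small enough that, for every $\ell$,
$$\operatorname{Re}\langle\mu_{H_\ell},\mu_{H'_\ell}\rangle\ge\frac{\|\theta\|^2}{8M^4}-C\Delta^2.\tag{A.6}$$
We also have $\|\mu_H\|\le C(\|\theta\|+\Delta)$ for every block.

**Step 5: Gradients and covariances.** Regard $\Xi=(\Xi_H)_H$ as a real Gaussian vector. By orthonormality of the $\phi_k$, its covariance has norm at most $M^3$.

Let $\tau:=10j\log p\le w$ and $\Lambda:=w^{-1/2}\max_H\|U_H\|$. Lemma C.2(a), (A.5) and $B\le e^w$ give $\|\Lambda\|_{L^{2\tau}}\le C$. By (A.4), the Jacobian of $\Xi_H\mapsto A_H$ has operator norm at most $2\Lambda/\sqrt w$.

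We next bound the cross-covariance of the real vectors $\Xi_{H_\ell}$ and $\Xi_{H'_\ell}$. Unit linear functionals of them have the form $\operatorname{Re}\zeta$ and $\operatorname{Re}\zeta'$, where $\zeta=\int\phi_x^\top dZ_e$ and $\zeta'=\int\phi_{x'}^\top dZ_e$. Here $x,x'$ are unit families of $\mathbb C^V$-valued coefficients on the two blocks. Both $|\mathbb E\zeta\overline{\zeta'}|$ and $|\mathbb E\zeta\zeta'|$ are at most $Cw^{-2K}$ by Lemma C.1(c). So the cross-covariance has norm at most $Cw^{-2K}$.

Let $Q_J:=\sum_{b\in J}Q(a,b\mid S)$. Applying Lemma C.2(c) to each of the $2j$ real coordinates and using (A.2), we get
$$\Big|\mathbb EQ_J-\frac1B\sum_\ell\operatorname{Re}\langle\mu_{H_\ell},\mu_{H'_\ell}\rangle\Big|\le Cjw^{-2K-1}\le Cj\Delta^2.\tag{A.7}$$

**Step 6: Fluctuations.** Set $\mathbf A:=B^{-1/2}(A_{H_\ell})_{\ell\le B}$ and $\mathbf A':=B^{-1/2}(A_{H'_\ell})_{\ell\le B}$, so that $Q_J=\operatorname{Re}\langle\mathbf A,\mathbf A'\rangle$. As functions of $\Xi$, both have Jacobians of norm at most $2\Lambda/\sqrt m$.

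Lemma C.2(b), applied with exponent 2 to each of the $2jB$ real coordinates, gives $\mathbb E\|\mathbf A-\mathbb E\mathbf A\|^2\le CjB/m=Cj/w$. Applied to $\|\mathbf A\|$, it then gives
$$\big\|\,\|\mathbf A\|\,\big\|_{L^{2\tau}}\le C\Big(\|\theta\|+\Delta+\sqrt{j/w}+\sqrt{\tau/m}\Big).$$
The same bound holds for $\mathbf A'$. Now $\|\nabla Q_J\|\le2\Lambda m^{-1/2}(\|\mathbf A\|+\|\mathbf A'\|)$. Lemma C.2(b), Cauchy–Schwarz and (A.2) yield
$$\|Q_J-\mathbb EQ_J\|_{L^\tau}\le C\sqrt{\frac\tau m}\Big(\|\theta\|+\Delta+\sqrt{\frac jw}+\sqrt{\frac\tau m}\Big)\le C\big(\sqrt j\,\Delta\|\theta\|+j\Delta^2\big).$$
By Markov's inequality, outside an event of probability $e^{-\tau}=p^{-10j}$,
$$|Q_J-\mathbb EQ_J|\le\frac{\|\theta\|^2}{16M^4}+Cj\Delta^2.$$
Combining this with (A.6), (A.7) and the bound on $\|\mu_H\|$ proves the proposition. $\square$

## B Proofs of the theorems

### B.1 Proof of Theorem 3.1: Lower bound for all estimators

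We may assume that $\kappa$ is below any prescribed small constant. It suffices to prove the claim in each of the ranges $\kappa\le c_1\Delta_1$, $c_1\Delta_1<\kappa\le c_2\Delta_2$ and $\kappa\le c_3(T/n)^{2\alpha}$, for suitable constants $c_i$. All scales $s_a$ equal 1.

**A local edge.** Fix a smooth even function $\chi:\mathbb R\to[0,1]$, supported in $[-1,1]$, with $\chi(0)=1$. For $h:=C_2\kappa/L\le1$, put
$$\varphi(\omega):=\chi(|\omega-\omega_0|/h)+\chi(|\omega+\omega_0|/h).$$
Then $\varphi$ is even, $0\le\varphi\le2$ and $\varphi(\omega_0)\ge1$. Also $|\int\varphi e^{\mathrm it\omega}|\le Ch(1+h|t|)^{-3}$.

For $i\le\lfloor p/2\rfloor$, let $f^{(i)}$ be the identity with the entries $(2i-1,2i)$ and $(2i,2i-1)$ replaced by $\kappa\varphi$. Its eigenvalues lie in $[1/2,3/2]$. Its summability constant is at most $C\kappa/h$, which is at most $L$ for large $C_2$. Its graph has one edge, of strength $\kappa\varphi(\omega_0)\ge\kappa$. We compare these models with $f\equiv I$, whose graph is empty.

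Pass component $2i-1$ through a filter $g$ with $|g|\equiv1$. After division by $\sqrt{2\pi}$, every component of the sample is still $N(0,I_n)$. The pair $(2i-1,2i)$ has cross-covariance $\mathbf C=\kappa\,\mathsf T(\varphi g)$, where
$$\mathsf T(\psi)_{st}:=\frac1{2\pi}\int\psi e^{\mathrm i(s-t)\omega},\qquad\|\mathsf T(\psi)\|\le\sup|\psi|,\qquad\|\mathsf T(\psi)\|_F^2\le\frac n{2\pi}\int|\psi|^2.$$
Hence $\|\mathbf C\|\le2\kappa\le1/2$ and $\|\mathbf C\|_F^2\le3\kappa^2nh$. For any two such matrices,
$$\|\mathbf C\mathbf C'^\top\|_F^2\le12\kappa^4nh.\tag{B.1}$$
If (C.1) holds for some random choice of $g$, Lemma C.3 shows that the two errors of the test "$\hat E=\emptyset$" sum to at least $3/4$. The maximal error probability is then at least $3/8$.

**First range.** Take $g\equiv1$. The exponent in (C.1) is at most $C\kappa^2nh\le C\kappa^3n/L\le Cc_1^3\log p$. So (C.1) holds for small $c_1$.

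**Second range.** Here
$$\kappa^6>c_1^6L^2\log p/n^2\ge c_1^6c_2^{-5}\kappa^5L/T.$$
Thus $T\kappa/L$, and with it $T$ and $Th$, is as large as we wish when $c_2$ is small. Given a small constant $c_4\le1$, we can therefore choose an even integer $D\in[c_4T/2,c_4T]$ with $Dh\ge1$.

Our filter is a smoothed version of the minimum-shift keying waveform of digital communications, placed on the frequency axis. Fix a smooth even real function $\zeta$, supported in $[-1,1]$, with $\zeta(x)^2+\zeta(x-1)^2=1$ on $[0,1]$. For $x=(x_0,\dots,x_D)\in\mathbb R^{D+1}$, set $\xi_k=x_k$ for even $k$ and $\xi_k=\mathrm ix_k$ for odd $k$. Extend the sequence by $\xi_{-k}=\overline{\xi_k}$ and $\xi_{k+2D}=\xi_k$. This is consistent because $\xi_0$ and $\xi_D$ are real. Define
$$g_x(\omega):=\sum_{k\in\mathbb Z}\xi_k\,\zeta(D\omega/\pi-k).$$
This function is $2\pi$-periodic, linear in $x$, and satisfies $g_x(-\omega)=\overline{g_x(\omega)}$.

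Only adjacent terms overlap, and of two adjacent terms one is real and the other imaginary. Hence $\int|g_x|^2\le2\pi\|x\|^2/D$, and $|g_\epsilon|\equiv1$ for every sign vector $\epsilon$. For $1\le l\le q+1$ we have $|g_\epsilon^{(l)}|\le CD^l$, so (3.1) holds when $c_4$ is small.

Let $\epsilon,\epsilon'$ be independent uniform sign vectors, with corresponding matrices $\mathbf C,\mathbf C'$. Then $\operatorname{tr}(\mathbf C\mathbf C'^\top)=\epsilon^\top A\epsilon'$, where $A$ is the Gram matrix defined by
$$x^\top Ax=\kappa^2\|\mathsf T(\varphi g_x)\|_F^2\le4\kappa^2n\|x\|^2/D.$$
Row and column $k$ of $A$ vanish unless $|\pi k/D-\omega_0|\le h+\pi/D$. There are at most $4Dh$ such indices. Using $\cosh y\le e^{y^2/2}$,
$$\mathbb Ee^{\epsilon^\top A\epsilon'}\le\mathbb Ee^{\|A\epsilon'\|^2/2}\le\exp\big(2Dh\|A\|^2\big)\le\exp\big(32\kappa^4n^2h/D\big).$$
By (B.1) and $D\le n$, the logarithm of the left side of (C.1) is at most
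$$44\kappa^4n^2h/D\le C\kappa^5n^2/(LT)\le Cc_2^5\log p.$$
So (C.1) holds for small $c_2$.

**Third range.** Let $\delta:=\frac12(T/n)^\alpha$, and let $\Sigma_v$ be as in Lemma C.4. Take white noise with $f\equiv\Sigma_0\oplus I_{p-3}$, and apply $g(\omega)=1+\delta e^{-\mathrm in\omega}$ to the second component.

We have $1/2\le|g|\le3/2$ and $|g^{(l)}|=\delta n^l\le T^l$ for $1\le l\le q$. The Hölder constant of $g^{(q)}$ is at most $2\delta n^\alpha=T^\alpha$. Thus Assumption 3.2 holds.

Now $Y_t^{(2)}=X_t^{(2)}+\delta X^{(2)}_{t-n}$, and $X_{1-n},\dots,X_0$ are independent of $X_1,\dots,X_n$. The sample therefore has exactly the law of unfiltered white noise with $f\equiv\Sigma_{\delta^2}\oplus I_{p-3}$. By Lemma C.4, both models belong to $\mathcal P(\kappa)$ if $c_3=1/200$. One graph is a chain and the other is a triangle, so every estimator errs with probability at least $1/2$ under one of them. $\square$

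### B.2 Proof of Theorem 3.2: Exact recovery

By scale invariance, assume that all $s_a=1$. The covariance of $(Y_t^{(a)})_{t\le n}$ lies between $2\pi M^{-3}I$ and $2\pi M^3I$. Chi-square tail bounds and $n\ge C_0\log p$ show that, with probability at least $1-p^{-2}/2$,
$$M^{-3}/2\le\hat\sigma_a^2\le2M^3\quad\text{for all }a.\tag{B.2}$$

Evaluate all matrices at $\omega_0$, and suppose that $N_a\subset S\cup J$. The rows $S\cup J$ of the identity $f\Theta=I$, in column $a$, read
$$f_{S\cup J,a}\,\Theta_{aa}+f_{S\cup J,S\cup J}\,\Theta_{S\cup J,a}=0.$$
Eliminating $\Theta_{Sa}$ gives
$$\theta=f_{Ja|S}=-f_{JJ|S}\,\Theta_{Ja}/\Theta_{aa}.\tag{B.3}$$
We apply Proposition 3.1 to two families of triples $(a,S,J)$.

*True neighborhoods.* Take $S=N_a$ and $J=\{b\}$ with $b\notin N_a\cup\{a\}$. There are at most $p^2$ such triples. By (B.3), $\theta=0$, so $Q(a,b\mid N_a)\le C_1\Delta^2$.

*Competing sets.* Take $S\ne N_a$ with $|S|\le|N_a|$, and $J=N_a\setminus S$. Then $j=|J|\ge1$ and $|S\setminus N_a|\le j$, so there are at most $p^{2j+1}$ such triples for each $j$. We have $f_{JJ|S}\succeq M^{-1}I$, and $|\Theta_{ba}|/\Theta_{aa}\ge\kappa/M$ for $b\in J$. Hence (B.3) gives $\|\theta\|^2\ge j\kappa^2/M^4$, and
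$$\max_{b\in J}Q(a,b\mid S)\ge\frac{\kappa^2}{16M^8}-C_1\Delta^2.$$

The probability that any of these bounds fails is at most
$$3p^{-8}+3\sum_{j\ge1}p^{1-8j}\le p^{-2}/2.$$
Set $\lambda:=4M^6C_1$. When the bounds and (B.2) hold, $N_a$ is admissible for $a$. If $C_0$ is large, $\kappa\ge C_0\Delta$ implies that no competing set is admissible. Thus $\hat N_a=N_a$ for all $a$. $\square$

### B.3 Proof of Theorem 3.3: Lower bound for functions of $\hat f$

Put $N:=2m+1$ and $h:=N/n$. For large $n$ the window lies inside $(0,\pi)$. Passing to subsequences, it suffices to treat two cases.

**Case 1: $N\kappa^2=o(\log p)$.** Compare $f\equiv I$ with the unfiltered white noises $f^{(i)}$ of Appendix B.1, now with $\varphi\equiv1$. The real and imaginary parts of the $d_k$ in the window are $2N$ independent $N(0,f/2)$ vectors. Lemma C.3 applies with $\mathbf C=\kappa I_{2N}$, since $2N(\kappa^2+\kappa^4)=o(\log p)$. The maximal error probability is at least $3/8$.

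**Case 2: $N\kappa^2\ge c\log p$.** Then $N\to\infty$ and $Th\ge cT\log p/(n\kappa^2)$. The hypothesis on $\kappa$ gives $\kappa=o(\min\{1,Th\}^{2\alpha'})$. Choose $\epsilon_n\to0$ so slowly that
$$\kappa=o\big(\epsilon_n^2\min\{1,Th\}^{2\alpha'}\big).\tag{B.4}$$

*The filter.* Let $\tau_0=\lceil1/h\rceil$ if $\alpha<1$, and $\tau_0=\lceil\min\{T,1/h\}\rceil$ otherwise. Since $|\sin\omega_*|\le|\sin\tau_0\omega_*|+|\sin(\tau_0+1)\omega_*|$, some $\tau\in\{\tau_0,\tau_0+1\}$ has $|\sin\tau\omega_*|\ge c$. Define
$$g(\omega):=1+\vartheta\cos\tau\omega,\qquad\vartheta:=\epsilon_n\min\{1,T/\tau\}^\alpha.$$
For $1\le l\le q$ we have $\vartheta\tau^l\le\epsilon_nT^l$, and also $\vartheta\tau^\alpha\le\epsilon_nT^\alpha$. So Assumption 3.2 holds for large $n$. Moreover,
$$\vartheta\min\{1,\tau h\}\asymp\epsilon_n\min\{1,Th\}^{\alpha'}.$$

*Two models with the same mean.* Model I is white noise with $f\equiv\Sigma_0\oplus I_{p-3}$, with $g$ applied to the second component. Let $W$ be the average of the Fejér kernels centered at the $N$ frequencies of the window. It is a probability density. Write $g_W:=\int Wg$ and $v:=\int W(g-g_W)^2/g_W^2$. Under Model I, the leading $3\times3$ block $\hat f_0$ of $\hat f$ has mean
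$$\Sigma':=\operatorname{diag}(1,g_W,1)\,\Sigma_v\,\operatorname{diag}(1,g_W,1).$$

Each point within $\pi h$ of $\omega_*$ is within $\pi/n$ of a frequency in the window. So $W\ge c/h$ on that interval. The odd part of $x\mapsto g(\omega_*+x)$ is $-\vartheta\sin(\tau\omega_*)\sin(\tau x)$, and it is orthogonal on $[-\pi h,\pi h]$ to every even function. Therefore
$$v\ge c\,\vartheta^2\min\{1,\tau h\}^2.$$
By (B.4), $\kappa=o(v)$. Also $v\to0$ and $g_W\to1$.

Model II is unfiltered white noise with $f\equiv\Sigma'\oplus I_{p-3}$. By Lemma C.4, both models lie in $\mathcal P(\kappa)$ for large $n$. Their graphs differ, and $\mathbb E\hat f_0=\Sigma'$ under both.

*Fluctuations.* Under unfiltered white noise with spectral density $\Sigma_0$, the matrix $N\hat f_0$ is complex Wishart. Hence $\sqrt N(\hat f_0-\Sigma_0)$ converges in law to a nondegenerate Gaussian on the nine-dimensional real space of Hermitian matrices, and its covariance is that of the limit.

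Both models arise from this white noise by linear maps within $o(1)$ of the identity in operator norm. For Model I the map is the filter, and for Model II it is multiplication by $\Sigma'^{1/2}\Sigma_0^{-1/2}$. Each real coordinate of $\sqrt N\hat f_0$ is a quadratic form in the sample whose matrix has bounded Frobenius norm. The two maps change that matrix by $o(1)$ in Frobenius norm, so they change the centered form by $o(1)$ in $L^2$.

It follows that $\sqrt N(\hat f_0-\Sigma')$ has the same Gaussian limit and the same limiting covariance under both models. Its coordinates belong to the second Wiener chaos. By Lemma C.2(d), the total variation distance between the two laws of $\hat f_0$ tends to zero.

*The other coordinates.* Let $\mathcal Z_1$ and $\mathcal Z_2$ be the $3\times N$ and $(p-3)\times N$ matrices of Fourier transforms in the window. In both models, $\mathcal Z_2$ is independent of $\mathcal Z_1$ and has independent standard complex Gaussian entries. By unitary invariance, the conditional law of $(\mathcal Z_1\mathcal Z_2^\dagger,\mathcal Z_2\mathcal Z_2^\dagger)$ given $\mathcal Z_1$ depends only on $\mathcal Z_1\mathcal Z_1^\dagger=N\hat f_0$.

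So the two laws of $\hat f$ also have total variation distance $o(1)$. The maximal error probability is at least $1/2-o(1)$. $\square$

## C Auxiliary results

**Lemma C.1 (Localization of tapered transforms).** *Consider the frequencies of Section 2.2, under the conditions of Theorem 3.2. Let $\phi_k(\omega):=(2\pi)^{-1/2}\sum_{t=1}^nu_te^{\mathrm it(\omega-\nu_k)}$. For scalar or vector coefficients $x=(x_k)$, write $\phi_x:=\sum_kx_k\phi_k$.*

*(a) The $\phi_k$ are orthonormal, and $|\phi_k(\omega)|\le C\sqrt n\,(1+n|\omega-\nu_k|)^{-2K-1}$.*

*(b) If $x$ is supported on $h$ consecutive indices and $\nu$ is the frequency of one of them, then*
$$\int\|\phi_x\|^2(1+n|\omega-\nu|/h)^{2q+4}\le C\|x\|^2.$$

*(c) If $x,x'$ have unit norm and are supported on $H_\ell$ and $H'_\ell$, then $\int\|\phi_x(\omega)\|\,\|\phi_{x'}(\pm\omega)\|\le Cw^{-2K}$.*

*Proof.* (a) We have $\int\phi_k\overline{\phi_l}=\sum_tu_t^2e^{-\mathrm it(\nu_k-\nu_l)}$. Here $u_t^2$ is a trigonometric polynomial of degree $2K$ in $2\pi t/n$. For $k\ne l$, $\nu_k-\nu_l=2\pi i/n$ with an integer $i$ satisfying $2K<|i|\le n/4$, so the sum vanishes.

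The function $\sin^{2K}(\pi y)\mathbf 1_{[0,1]}(y)$ has a $2K$th derivative of bounded variation. Hence the differences of order $2K+1$ of $u$, extended by zero, have $\ell_1$ norm at most $Cn^{-2K-1/2}$. Summation by parts and $\sum_tu_t\le\sqrt n$ give the decay bound.

(b) On $|\omega-\nu|\le4\pi(2K+1)h/n$, the weight is bounded and we use orthonormality. Elsewhere, Cauchy–Schwarz and (a) give $\|\phi_x\|^2\le C\|x\|^2hn(n|\omega-\nu|)^{-4K-2}$. The weighted integral of this bound is at most $C\|x\|^2h^{-4K}$, because $4K+2>2q+5$.

(c) All $\nu_k$ lie in $[0,\pi]$, so $\nu_k$ is at least as far from $-\nu_l$ as from $\nu_l$. The two blocks are separated by more than $2w/n$. Thus, for every $\omega$, either $\omega$ is at distance at least $w/n$ from all frequencies of $H_\ell$, or $\pm\omega$ is at distance at least $w/n$ from all frequencies of $H'_\ell$.

On the first set, (a) gives $\int\|\phi_x\|^2\le Cw\cdot w^{-4K-1}$, and the same holds for $\phi_{x'}$ on the second. Apply Cauchy–Schwarz on each set. $\square$

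**Lemma C.2 (Standard Gaussian facts).** *The constants here are absolute.*

*(a) Let $R$ be a complex matrix with at most $w$ rows and $w$ columns, whose real and imaginary parts are jointly centered Gaussian. If $\mathbb E|y^\dagger Rx|^2\le\sigma^2$ for all unit $x,y$, then $\mathbb P(\|R\|>C\sigma\sqrt{w+t})\le e^{-t}$ for $t\ge0$.*

*(b) Let $\xi$ be a centered Gaussian vector with covariance of norm at most $\sigma^2$. Let $\Phi$ be locally Lipschitz with gradient of polynomial growth. For $t\ge2$,*
$$\|\Phi(\xi)-\mathbb E\Phi(\xi)\|_{L^t}\le C\sigma\sqrt t\,\big\|\,\|\nabla\Phi(\xi)\|\,\big\|_{L^t}.$$

*(c) For jointly Gaussian centered vectors $\xi,\xi'$ and real polynomials $\Phi,\Psi$,*
$$|\operatorname{Cov}(\Phi(\xi),\Psi(\xi'))|\le\|\operatorname{Cov}(\xi,\xi')\|\,\big(\mathbb E\|\nabla\Phi(\xi)\|^2\ \mathbb E\|\nabla\Psi(\xi')\|^2\big)^{1/2}.$$

*(d) Consider random vectors of fixed dimension with coordinates in the second Wiener chaos. If they converge in law, together with their covariances, to a nondegenerate centered Gaussian, then they converge to it in total variation.*

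Part (a) follows from a union bound over $1/4$-nets of the two unit spheres. Part (b) is the Maurey–Pisier inequality [Pisier, 1986]. Part (c) follows by Cauchy–Schwarz from the Gaussian covariance interpolation formula [Houdré et al., 1998]. Part (d) is the total variation form of the Peccati–Tudor theorem [Nourdin and Poly, 2013].

**Lemma C.3 (A hidden pair).** *Let $\mathbb P_0$ be the law of $p$ independent standard Gaussian vectors of equal dimension. Let $\mathbf C$ be a random real square matrix with $\|\mathbf C\|\le1/2$, and let $\mathbf C'$ be an independent copy. Define $\bar{\mathbb P}$ by drawing $\mathbf C$, drawing $i\le\lfloor p/2\rfloor$ uniformly, and giving vectors $2i-1$ and $2i$ the cross-covariance $\mathbf C$. If*
$$\mathbb E\exp\big\{\operatorname{tr}(\mathbf C\mathbf C'^\top)+\|\mathbf C\mathbf C'^\top\|_F^2\big\}\le p^{1/12},\tag{C.1}$$
*then $d_{\mathrm{TV}}(\bar{\mathbb P},\mathbb P_0)\le1/4$.*

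*Proof.* Let $\ell_{\mathbf C}$ be the likelihood ratio of one pair. A Gaussian integral gives $\mathbb E_0[\ell_{\mathbf C}\ell_{\mathbf C'}]=\det(I-\mathbf C\mathbf C'^\top)^{-1}$. For $\|A\|\le1/2$,
$$-\log\det(I-A)=\sum_{k\ge1}\operatorname{tr}(A^k)/k\le\operatorname{tr}A+\|A\|_F^2.$$
So the mixed likelihood ratio of each pair has variance at most $p^{1/12}-1\le p/12$ under $\mathbb P_0$. These ratios are independent under $\mathbb P_0$, and there are at least $p/3$ of them. Hence $\chi^2(\bar{\mathbb P},\mathbb P_0)\le1/4$, and $d_{\mathrm{TV}}\le\frac12\sqrt{\chi^2}\le1/4$. $\square$

**Lemma C.4 (A chain with a noisy middle node).** *For $0\le v\le1/4$, let*
$$\Sigma_v:=\begin{pmatrix}1&1/5&1/25\\1/5&1+v&1/5\\1/25&1/5&1\end{pmatrix}.$$
*Its eigenvalues lie in $[3/5,33/20]$. Its partial coherences satisfy $\rho_{12},\rho_{23}\ge1/8$ and $\rho_{13}\ge v/50$, and $\rho_{13}=0$ when $v=0$.*

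*Proof.* The eigenvalue bounds follow from Gershgorin's theorem. The partial covariance of nodes 1 and 2 given node 3 is $24/125$, and the same holds for nodes 2 and 3 given node 1. The partial covariance of nodes 1 and 3 given node 2 is $v/(25(1+v))$. All partial variances are at most $5/4$. $\square$
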